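# Selective Inference at Oracle Length for Quantile Regression on Many Machines

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study inference in a quantile regression model formed as the union of the variable sets chosen on $K$ machines. The existing theory fixes $K$ and the dimension $p$, requires a holdout sample, and yields an approximate selective likelihood for the Lasso. We prove a Berry–Esseen bound for an aggregated estimator, conditional on the selected model. If a model of size $d$ is selected with probability $e^{-L}$, selection contributes an error of order at most $(L+d)\sqrt{\log K/K}$, for arbitrary local selection rules and arbitrary $p$. For identical machines, $L+d$ can be replaced by $(1+L)\log(ed)$. With many machines, the ordinary full-sample interval therefore has asymptotically exact conditional coverage, even without a holdout and under heteroscedasticity or misspecification. For bounded $d$, the condition $L=o(\sqrt{K/\log K})$ is sharp for this interval. In fixed dimension, a complementary pivot for the Lasso extends asymptotically exact coverage to every sequence $K$.

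**Keywords:** Berry–Esseen bound; Distributed data; Quantile regression; Selective inference; Total influence

## 1 Introduction

A confidence interval computed after variable selection can undercover when both steps use the same observations. Selective inference corrects this by requiring coverage conditional on the selected model [9,11]. The correction usually costs length, because information spent on selection is no longer available for inference.

For quantile regression, Wang et al. [18] obtained an asymptotically exact pivot after a randomized, smoothed Lasso. Perry et al. [14] treat smooth penalized M-estimators by adding noise to the score. Both methods use centralized data in fixed dimension. Distributed quantile regression has a developed theory of estimation and screening [5,7,8], but that theory does not condition on the selected model.

Distributed selective inference was introduced by Liu and Panigrahi [12] and carried over to quantile regression by Yuan, Teng and Zhou [19], the work closest to ours. In [19], each local machine runs a Lasso on surrogate responses, and the center takes the union of the supports. Theorems 1 and 2 of that paper give a joint normal limit and a selective likelihood conditional on all local subgradients, for fixed $K$ and $p$. They assume errors independent of the covariates, a selected model containing the true support, an irrepresentable condition, a restriction on variables missed by some machine, and a nonvanishing holdout fraction. The intervals rest on a leading-order approximation of a log-probability, which does not provide a bound on coverage error.

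This paper makes three contributions. First, we bound the error of the normal approximation to the conditional law of an aggregated estimator, with none of the restrictions just listed (Theorems 1 and 2). The bound shows that the union of many local models is nearly independent of the estimator, even when the union remains random. The resulting intervals have oracle length, and each message contains $O(d)$ numbers instead of $O(d^2)$. Second, we prove that the permitted rarity of the selected model is sharp for these intervals. Without a holdout, it is within a factor $\sqrt{\log K}$ of optimal among all methods that do not know the local rules (Theorem 3). Finally, in the model of [19], we obtain asymptotically exact conditional coverage for every sequence $K$, bounded or not, with oracle length whenever $K\to\infty$ (Theorem 4 and Corollary 2).

Several earlier ideas are related. Unadjusted intervals are known to be valid when the selected set is asymptotically deterministic [20]. Stability [21] and subsampling [2] are known to limit selection bias. The principle that events of small influence are nearly uncorrelated with majorities comes from Benjamini et al. [1]. We prove a conditional version of it using an inequality of Shao and Zhang [17]. Our logarithmic bound in $d$ is an analogue, for arbitrary random sets, of sensitivity bounds for Boolean formulas in conjunctive normal form [3,13,16].

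Section 2 describes the setting and the estimator. Section 3 gives the conditional normal approximation, and Section 4 the lower bounds. Section 5 treats few machines, and Section 6 discusses limitations. The proofs are collected in the Appendix.

## 2 Distributed Quantile Regression Setup

We write $\|\cdot\|$ for the Euclidean or operator norm, $\Lambda_{\min}$ for the smallest eigenvalue, and $\Phi$ for the standard normal distribution function. Fix $\tau\in(0,1)$ and let $\rho_\tau(u)=u(\tau-\mathbb I\{u\le0\})$. Unless stated otherwise, positive constants $c,C,C_1$ depend only on $\tau$ and the constant $c_0$ below.

The observations $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$, $i\in[n]$, $n\ge3$, are independent copies of $(Y,X)$, whose law may depend on $n$. Machine $k\in\{0,\dots,K\}$ stores $n_k$ of them, with $n_k\ge1$ for $k\ge1$. Machine 0 takes no part in selection, and $n_0=0$ is allowed. Machine $k\ge1$ computes a set $\widehat E^{(k)}\subseteq[p]$ by an arbitrary measurable rule, using its own data and an independent private random seed. The selected model is

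$$\widehat E=\bigcup_{k=1}^K\widehat E^{(k)}.\tag{1}$$

For a fixed nonempty $E$ with $|E|=d$, the target is

$$\beta_E=\arg\min_{\beta\in\mathbb R^d}\mathbb E\{\rho_\tau(Y-X_E^\top\beta)-\rho_\tau(Y)\}.$$

Put $\varepsilon=Y-X_E^\top\beta_E$ and $\xi=\tau-\mathbb I\{\varepsilon\le0\}$, and define

$$J_E=\mathbb E\{f_{\varepsilon\mid X_E}(0)X_EX_E^\top\},\qquad V_E=\mathbb E(\xi^2X_EX_E^\top),\qquad D_E=J_E^{-1}V_EJ_E^{-1}.$$

**Assumption 1.** The conditional density of $Y$ given $X$ is bounded by $c_0$ and is $c_0$-Lipschitz in $y$.

**Assumption 2.** $\mathbb E\exp\{(a^\top X)^2/c_0\}\le2$ for every unit vector $a$.

**Assumption 3.** The minimizer $\beta_E$ exists, and $\Lambda_{\min}(J_E)\ge1/c_0$.

**Assumption 4.** $n_k\le c_0n/K$ for $k\in[K]$.

Assumptions 1–3 follow from those of [19]. In their model, $\beta_E$ is the true coefficient vector on $E$, and $D_E=\tau(1-\tau)f(0)^{-2}\Sigma_{E,E}^{-1}$, where $f$ is the error density and $\Sigma=\mathbb EXX^\top$. Assumption 4 is no restriction when $K$ is bounded.

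One machine, fixed in advance, acts as the center. It may be machine 0 or a selecting machine. Let $\mathcal C^*$ index its $n_*$ observations. The center fits an unpenalized quantile regression on $E$, obtaining $\widehat\beta^{[0]}$ and residuals $\widehat\varepsilon_i$. With $h=n_*^{-1/3}$, it forms Powell's sandwich estimator (see [10]) $\widehat D_E=\widehat J^{-1}\widehat V\widehat J^{-1}$, where

$$\widehat J=\frac1{2hn_*}\sum_{i\in\mathcal C^*}\mathbb I\{|\widehat\varepsilon_i|\le h\}X_{i,E}X_{i,E}^\top,\qquad
\widehat V=\frac1{n_*}\sum_{i\in\mathcal C^*}(\tau-\mathbb I\{\widehat\varepsilon_i\le0\})^2X_{i,E}X_{i,E}^\top .$$

The aggregated estimator is $\widehat\beta_E=\widehat\beta^{[T]}$, for some $T\ge1$, where

$$\widehat\beta^{[t+1]}=\widehat\beta^{[t]}+\widehat J^{-1}\frac1n\sum_{i=1}^nX_{i,E}\big(\tau-\mathbb I\{Y_i\le X_{i,E}^\top\widehat\beta^{[t]}\}\big).\tag{2}$$

This is the Newton form of the response surrogation in [7], with a common pilot; see also [8]. Statistics are defined arbitrarily when a required inverse does not exist.

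> **Algorithm 1: Communication**
>
> **Step 1.** Each selecting machine sends $\widehat E^{(k)}$ to the center.
>
> **Step 2.** The center forms the union $E$ and broadcasts $E$ and $\widehat\beta^{[0]}$.
>
> **Step 3.** Each machine returns its part of the sum in (2), and the center updates the estimate. If $T>1$, the new estimate is broadcast and this step is repeated.

The algorithm takes $2T+1$ rounds. For $v\ge1$, define

$$\eta=(v^3/n_*)^{1/4},\qquad r_n(v)=\eta+(C_1\eta)^T\sqrt{nv/n_*},$$

where $C_1$ is a sufficiently large constant. In particular, $r_n(v)\to0$ in each of the following cases:

- $T=1$, $n_*\asymp n$ and $v=o(n^{1/5})$. This is the three-round layout of [19], with no restriction on $K$.
- $T=\lceil\log n\rceil$ and $v=o(n_*^{1/3})$. This case needs no holdout.

**Proposition 1.** *Let Assumptions 1–3 hold, with $v\ge d\log n$ and $\eta\le c$. With probability at least $1-Ce^{-v}$,*

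$$\Big\|\sqrt n(\widehat\beta_E-\beta_E)-J_E^{-1}\frac1{\sqrt n}\sum_{i=1}^nX_{i,E}\xi_i\Big\|\le Cr_n(v),\qquad\|\widehat D_E-D_E\|\le C\eta .$$

See Appendix A.1 for the proof. The expansion is of a standard type. Its exponential failure probability lets us retain it after conditioning on a rare model.

## 3 Selective Inference with Many Machines

Fix $E$ with $\mathbb P(\widehat E=E)>0$. Let $\widehat E^{[k]}$ be the model selected when the data and seed of machine $k$ are replaced by an independent copy. We measure the rarity of $E$ and the total influence of the machines by

$$L_E=-\log\mathbb P(\widehat E=E),\qquad I_E=\sum_{k=1}^K\mathbb P\big(\widehat E^{[k]}\ne E\mid\widehat E=E\big).$$

The quantity to be bounded is

$$\operatorname{err}(E)=\sup_{a\ne0}\ \sup_{z\in\mathbb R}\left|\mathbb P\left(\frac{\sqrt n\,a^\top(\widehat\beta_E-\beta_E)}{(a^\top\widehat D_Ea)^{1/2}}\le z\ \middle|\ \widehat E=E\right)-\Phi(z)\right|.$$

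**Theorem 1.** *Let $\widehat E$ be any function of $\widehat E^{(1)},\dots,\widehat E^{(K)}$. Under Assumptions 1–4, for every $v\ge d\log n+L_E$,*

$$\operatorname{err}(E)\le C\sqrt{\frac{(1+I_E)\{1+L_E+I_E\log(2K)\}}{K}}+Cr_n(v).$$

Appendix A.2 contains the proof. For a general aggregation rule, $I_E$ can be of order $K$. The next theorem shows that the union has small influence, whatever the local rules are.

**Theorem 2.** *Let $\widehat E$ be the union (1).*

*(i) We have $I_E\le L_E+d$. Hence, under Assumptions 1–4,*

$$\operatorname{err}(E)\le C(L_E+d)\sqrt{\frac{\log(2K)}K}+Cr_n(d\log n+L_E).\tag{3}$$

*(ii) Suppose that the local sets are identically distributed, as they are when sample sizes and rules agree. Then $I_E\le C(1+L_E)\log(ed)$, and (3) holds with $(1+L_E)\log(ed)$ in place of $L_E+d$.*

The proof is in Appendix A.3. The influence bounds use only the stated properties of the independent sets $\widehat E^{(k)}$.

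It follows that the interval

$$a^\top\widehat\beta_E\pm z_{1-\alpha/2}\sqrt{a^\top\widehat D_Ea/n}\tag{4}$$

has conditional coverage within $2\operatorname{err}(E)$ of $1-\alpha$. When the bound tends to zero, Proposition 1 shows that its length is asymptotic to $2z_{1-\alpha/2}(a^\top D_Ea/n)^{1/2}$ in conditional probability. We call this the *oracle length*. It is the length attained by quantile regression on all $n$ observations with $E$ fixed in advance.

Although $L_E$ is unknown, it can be eliminated by averaging over the selected model.

**Corollary 1.** *Suppose that the union satisfies $1\le|\widehat E|\le s$ almost surely, and that Assumptions 1–4 hold for every possible value of $\widehat E$. Then*

$$\sum_E\mathbb P(\widehat E=E)\operatorname{err}(E)\le Cs\sqrt{\frac{\log(2pK)}K}+Cr_n\big(2s\log(np)\big).$$

This is also proved in Appendix A.3. Thus $K\gg s^2\log(pK)$ makes the selection effect negligible for all models outside a set of vanishing probability. No condition on signal strength or tuning is needed, and $p$ may exceed $n$.

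Conditioning only on $\widehat E$ is important for this gain. Consider the Gaussian limit of [19] with $\Sigma=I$, where the local Lasso is soft thresholding. If machine $k$ does not select $j$, its subgradient determines its estimate of $\beta_j$. Conditioning on the subgradient then removes that machine's information about $\beta_j$. If it selects $j$, the estimate is truncated to a half-line, which does not increase the Fisher information. The surviving fraction of information is therefore at most

$$\frac{n_0}n+\sum_{k:\,j\in\widehat E^{(k)}}\frac{n_k}n .$$

For a variable selected by $o(K)$ machines, this is asymptotically what sample splitting retains. Interval (4) uses the whole sample. At $n_0/n=1/9$, the holdout fraction in the first simulation of [19], the corresponding standard errors differ by a factor of three as $K\to\infty$.

## 4 Lower Bounds

The lower bounds hold in a simple instance of the model of [19]. Let $p=2$, $\tau=1/2$ and $Y=\theta X_1+\varepsilon$, where $X$ has independent uniform signs as coordinates and $\varepsilon\sim\mathcal N(0,1)$ is independent of $X$. Every selecting machine has $m$ observations and uses the same rule. We take $E=\{1\}$, so that $\beta_E=\theta$.

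**Theorem 3.**

*(i) Let $\theta=0$, $K\to\infty$, $K\le n^{1/3}$ and $n_0/n\to\alpha_0<1$. Fix $b>0$, put $L=b\sqrt{K/\log K}$, and choose the center and $T$ so that $r_n(\log n+L)\to0$. There is a rule with $L_E=L$ such that, conditional on $\widehat E=E$,*

$$\sqrt n(\widehat\beta_E-\beta_E)/\widehat D_E^{1/2}\ \Rightarrow\ \mathcal N\big(-b\sqrt{1-\alpha_0},\,1\big).$$

*(ii) Let $n_0=0$, $0<L\le K$ and $\alpha<1/2$. Suppose that an interval, computed from all observations and local sets, has conditional coverage at least $1-\alpha$ for every $\theta$ and every rule with $L_E\le L$. Then, for some such $\theta$ and rule, its length is at least $L/\sqrt{Kn}$ with conditional probability at least $1-2\alpha$.*

The proof is in Appendix A.4. For bounded $d$, Theorem 2 makes the selection effect vanish when $L_E=o(\sqrt{K/\log K})$. Part (i) shows that this condition cannot be weakened, even in its logarithm. Part (ii) shows that, without a holdout or knowledge of the rule, root-$n$ length is impossible once $L\gg\sqrt K$.

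## 5 Selective Inference for Every Number of Machines

For bounded $K$, a correction is generally needed. We give one for the selection procedure of [19], using the conditioning argument of [9,11], and show that its cost in length disappears as $K$ grows.

In this section, $Y=X^\top\beta^*+\varepsilon$, where $\varepsilon$ is independent of $X$ and has $\tau$-quantile zero. The dimension $p$ and the laws of $X$ and $\varepsilon$ are fixed. We assume Assumptions 1 and 2, $f(0)>0$ and $\Sigma\succ0$. The vector $\beta^*$ may vary with $n$, and its support lies in $E$.

Each machine holding data computes an $\ell_1$-penalized quantile regression estimate $\widetilde\beta_k$, with penalty $O(\sqrt{\log n/n_k})$. From its residuals it computes a kernel estimate $\widehat f_k$ of $f(0)$, with bandwidth of order $n_k^{-\gamma}$ for a fixed $\gamma\in(0,1)$. The kernel $G$ has a bounded derivative, has integral one, and vanishes outside $(-1,1)$. The surrogate responses on machine $k$ are

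$$\widetilde Y_i=X_i^\top\widetilde\beta_k+\big(\tau-\mathbb I\{Y_i\le X_i^\top\widetilde\beta_k\}\big)/\widehat f_k .$$

Let $\widehat\Sigma_k$ and $u_k$ be the local averages of $X_iX_i^\top$ and $X_i\widetilde Y_i$. For a deterministic $\lambda>0$, let $S_k(u)$ be the support of the minimizer of $\beta^\top\widehat\Sigma_k\beta-2u^\top\beta+\lambda\|\beta\|_1$, with ties resolved by a fixed rule. Then $\widehat E^{(k)}=S_k(u_k)$.

Fix $j\in E$. Let $a_k\in\mathbb R^p$ equal $\{(\widehat\Sigma_k)_{E,E}\}^{-1}e_j$ on $E$ and zero elsewhere, and put

$$\widehat\theta_k=a_k^\top u_k,\qquad\widehat s_k^2=\frac{\tau(1-\tau)a_{kj}}{n_k\widehat f_k^2},\qquad u_k(t)=u_k+(t-\widehat\theta_k)\frac{\widehat\Sigma_ka_k}{a_{kj}}.$$

Holding the data fixed, let $t_k\sim\mathcal N(\vartheta,\widehat s_k^2)$ be independent under $P_\vartheta$. Define

$$F(\vartheta)=P_\vartheta\left(\sum_k\frac{t_k-\widehat\theta_k}{\widehat s_k^2}\le0\ \middle|\ \bigcup_{k=1}^KS_k(u_k(t_k))=E\right),\tag{5}$$

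where the sum includes machine 0 if it holds data. Set $F=1/2$ if (5) is undefined. The center can evaluate $F$ after three rounds, the last of which carries $\widehat\theta_k$, $\widehat s_k$ and the step function $t\mapsto S_k(u_k(t))$. The resulting interval is

$$\{\vartheta:\alpha/2\le F(\vartheta)\le1-\alpha/2\}.\tag{6}$$

**Theorem 4.** *Let $K\le\log n$, and let $n_k\ge\sqrt n$ for each machine holding data.*

*(i) For constants $c,C>0$ that do not depend on $n$, $K$, $\beta^*$ or $\lambda$,*

$$\sup_{0\le x\le1}\big|\mathbb P\{F(\beta_j^*)\le x\mid\widehat E=E\}-x\big|\le Ce^{L_E}n^{-c}.$$

*(ii) If also $K\to\infty$, $L_E=O(1)$ and Assumption 4 holds, the ratio of the length of (6) to the oracle length tends to one in conditional probability.*

Appendix A.5 gives the proof. Combining this theorem with Theorem 2 and Proposition 1 yields the following.

**Corollary 2.** *In the setting of this section, let $n_1=\dots=n_K$, $n_0/n\to\alpha_0\in(0,1)$ and $L_E=O(1)$. Report (6) if $K\le\log n$. Otherwise report (4), with $a=e_j$, $T=1$ and machine 0 as the center. For every sequence $K=K_n$, the conditional coverage of $\beta_j^*$ tends to $1-\alpha$. If $K_n\to\infty$, the interval has asymptotically oracle length.*

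Neither the irrepresentable condition nor Assumption 5 of [19] is used.

## 6 Discussion

When a model is the union of many local selections, few machines can change it, whereas all of them contribute to the aggregated estimator. Theorems 1 and 2 quantify this difference and turn it into conditional coverage at oracle length.

The guarantees condition on the selected model, which determines the target. They do not condition on the individual local supports. They also leave selection power unchanged, and small machines may miss weak signals. Interval (4) requires large $K$; we have not optimized its constants or studied it numerically. The case of bounded $K$ with growing $p$ is not covered. A factor $\sqrt{\log K}$ separates our sufficient condition from the general lower bound, and methods that exploit a known local rule may go beyond that bound.

## Appendix

### A.1 Proof of Proposition 1

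Write $x=X_E$ and omit the subscript $E$. The conditional density of $\varepsilon$ given $x$ inherits Assumption 1. We have $J\preceq c_0\mathbb Exx^\top$ and $\min(\tau,1-\tau)^2\mathbb Exx^\top\preceq V\preceq\mathbb Exx^\top$. Hence the eigenvalues of $J$, $V$ and $D$ lie in $[c,C]$. The first-order condition for $\beta_E$ gives $\mathbb Ex\xi=0$.

*Uniform bounds.* Let $P$ be the law of $(x,\varepsilon)$, and let $P_m$ be the empirical measure of $m$ fixed observations, where $v^3\le m\le n$. Put $\kappa=v/m$.

We use the relative deviation inequalities [4, Theorem 5.1]. Suppose a class of sets cuts at most $\mathcal S$ subsets from any $2m$ points, and let $\ell=\log(4\mathcal S)+v$. Then, with probability at least $1-2e^{-v}$, every $B$ in the class satisfies

$$(P-P_m)(B)\le2\sqrt{P(B)\ell/m},\qquad(P_m-P)(B)\le2\sqrt{P_m(B)\ell/m}.$$

Intersections of at most three open or closed half-spaces in $\mathbb R^{d+1}$ have $\log\mathcal S\le Cd\log n$. For all these sets, therefore,

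$$|(P_m-P)(B)|\le C\{\sqrt{\kappa P(B)}+\kappa\}.\tag{A.1}$$

A $1/2$-net of the sphere also gives $\max_i\|x_i\|\le C\sqrt v$ with probability at least $1-e^{-v}$. We work on these events, both for the full sample and for $\mathcal C^*$.

Let $\|a\|=1$. Let $B$ be an intersection of at most two half-spaces such that $P(B\cap\{|a^\top x|>t\})\le be^{-t^2/(2c_0)}$ for all $t\ge0$. For $l=1,2$, apply (A.1) to $B\cap\{\pm a^\top x>t\}$ and integrate against $lt^{l-1}dt$ up to $C\sqrt v$. Beyond that point the empirical integral vanishes, and the population integral is at most $Ce^{-v}\le C\kappa$. Thus

$$\big|(P_m-P)\{(a^\top x)^l\mathbb I_B\}\big|\le C(\sqrt{b\kappa}+\kappa v^{l/2}).\tag{A.2}$$

We may always take $b=2$. For a slab $\{|\varepsilon-x^\top\delta|\le h\}$ we may take $b=Ch$. For $\{0<\varepsilon\le x^\top\delta\}$ and $\{x^\top\delta<\varepsilon\le0\}$, Assumption 1 and Cauchy–Schwarz allow $b=C\|\delta\|$.

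Define $g_m(\delta)=P_m\{x(\tau-\mathbb I\{\varepsilon\le x^\top\delta\})\}$. Its population version is $-J\delta+O(\|\delta\|^2)$, by the Lipschitz condition. Hence, simultaneously for all $\delta$,

$$\|g_m(0)\|\le C\sqrt\kappa,\qquad\|g_m(\delta)-g_m(0)+J\delta\|\le C\big(\|\delta\|^2+\sqrt{\kappa\|\delta\|}+\kappa\sqrt v\big).\tag{A.3}$$

*The pilot and the sandwich.* Take $m=n_*$ and write $\delta_t=\widehat\beta^{[t]}-\beta_E$. The vector $-g_m(\delta)$ is a subgradient of the convex pilot objective. By (A.3), $-\delta^\top g_m(\delta)>0$ on the sphere $\|\delta\|=C'\sqrt\kappa$, if $C'$ is large and $\eta$ is small. Every minimizer lies inside this sphere, so $\|\delta_0\|\le C'\sqrt\kappa$. Now (A.2) and Assumption 1 give

$$\|\widehat J-J\|\le C\big(h+\|\delta_0\|+\sqrt{\kappa/h}+\kappa v/h\big)\le C\eta,$$

$$\|\widehat V-V\|\le C\big(\|\delta_0\|+\sqrt\kappa+\kappa v\big)\le C\eta .$$

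This proves the bound for $\widehat D$.

*The iteration.* Now take $\kappa=v/n$, and put $\delta^\circ=J^{-1}g_n(0)$ and $e_t=\|\delta_t-\delta^\circ\|$. Then $e_0\le C\sqrt{v/n_*}\le\eta$, and

$$\delta_{t+1}-\delta^\circ=(I-\widehat J^{-1}J)(\delta_t-\delta^\circ)+\widehat J^{-1}\{g_n(\delta_t)-g_n(0)+J\delta_t\}.$$

We apply (A.3), using $\|\delta_t\|\le e_t+C\sqrt\kappa$ and

$$\sqrt{\kappa e_t}\le\kappa^{1/4}e_t+\kappa^{3/4},\qquad\kappa^{1/4}\le\eta,\qquad\kappa^{3/4}+\kappa\sqrt v\le2\eta/\sqrt n .$$

If $e_t\le\eta$, this gives $e_{t+1}\le C_1\eta(e_t+n^{-1/2})$. When $C_1\eta\le1/2$, the bound $e_t\le\eta$ persists. Induction then yields $\sqrt n\,e_T\le Cr_n(v)$. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $W=(W_1,\dots,W_M)$ have independent coordinates, with $M\ge2$. Let $W^{[k]}$ be $W$ with coordinate $k$ replaced by an independent copy $W_k'$. Suppose that $Z_k=Z_k(W_k)$ satisfy*

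$$\mathbb EZ_k=0,\qquad\sum_k\mathbb EZ_k^2=1,\qquad\mathbb E\exp(MZ_k^2/b^2)\le2 .$$

*For a set $A$ with $\mathbb P(W\in A)=e^{-L}$, put $I=\sum_k\mathbb P(W^{[k]}\notin A\mid W\in A)$. Then $S=\sum_kZ_k$ satisfies*

$$\sup_z|\mathbb P(S\le z\mid W\in A)-\Phi(z)|\le C_b\sqrt{(1+I)(1+L+I\log M)/M}.$$

*Proof.* We may assume $1+L+I\log M\le M$. Write $\mathbb E_A$ for expectation given $W\in A$. Jensen's inequality gives, for any random variable $H$,

$$\mathbb E_AH\le L+\log\mathbb Ee^H.\tag{A.4}$$

We use [17, Theorem 2.1]. Let $(S,S')$ be exchangeable, put $\Delta=S-S'$, and suppose $\mathbb E(\Delta\mid S)=\nu(S+R)$ with $0<\nu<1$. Then the Kolmogorov distance between $S$ and $\mathcal N(0,1)$ is at most an absolute constant times

$$\mathbb E\Big|1-\frac{\mathbb E(\Delta^2\mid S)}{2\nu}\Big|+\mathbb E|R|+\frac1\nu\mathbb E\big|\mathbb E(\Delta|\Delta|\mid S)\big|.\tag{A.5}$$

Choose $k$ uniformly from $[M]$, and replace $W$ by $W^{[k]}$ if $W^{[k]}\in A$. Otherwise keep $W$. This gives an exchangeable pair conditional on $W\in A$, because $(W,W^{[k]})$ is exchangeable and the event that both belong to $A$ is symmetric.

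Put $\Delta_k=Z_k(W_k)-Z_k(W_k')$ and $\chi_k=\mathbb I\{W^{[k]}\notin A\}$. At the chosen index, $\Delta=\Delta_k(1-\chi_k)$. Therefore

$$M\,\mathbb E_A(\Delta\mid W)=S-\mathbb E_A\Big(\sum_k\Delta_k\chi_k\,\Big|\,W\Big).$$

Let $\Gamma=\sum_k\mathbb E_A\Delta_k^2\chi_k$. By Cauchy–Schwarz, $\sum_k\mathbb E_A|\Delta_k|\chi_k\le\sqrt{I\Gamma}$. Applying (A.5) under the conditional law, with $\nu=1/M$, bounds the required distance by a constant times

$$\mathbb E_A\Big|1-\frac12\sum_k\Delta_k^2\Big|+\mathbb E_A\Big|\sum_k\Delta_k|\Delta_k|\Big|+\Gamma+\sqrt{I\Gamma}.\tag{A.6}$$

Unconditionally, the variables $U_k=M\Delta_k^2/(4b^2)$ are independent and satisfy $\mathbb Ee^{U_k}\le2$. Hence $\mathbb E\exp\{(U_k-\log M)_+\}\le1+2/M$. By (A.4),

$$\mathbb E_A\sum_kU_k\chi_k\le I\log M+\mathbb E_A\sum_k(U_k-\log M)_+\le I\log M+L+2 .$$

Thus $\Gamma\le C_b(1+L+I\log M)/M$, and in particular $\Gamma\le C_b\sqrt\Gamma$.

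Finally, let $H_k$ be either $M(\Delta_k^2-\mathbb E\Delta_k^2)$ or $M\Delta_k|\Delta_k|$. In each case the $H_k$ are independent, centered and uniformly subexponential. So $\mathbb E\exp(t|\sum_kH_k|)\le2e^{C_bMt^2}$ for $0<t\le c_b$. Taking $t=c_b\sqrt{(1+L)/M}$ in (A.4) bounds the first two terms of (A.6) by $C_b\sqrt{(1+L)/M}$. ∎

To prove the theorem, we may assume $\eta\le c$, since the bound is otherwise trivial. Fix $a\ne0$ and let

$$S=(n\,a^\top D_Ea)^{-1/2}\sum_{i=1}^na^\top J_E^{-1}X_{i,E}\xi_i .$$

Take the $K$ selecting machines, with their seeds, as blocks. Divide the data of machine 0 into $K$ further blocks, possibly empty, of size at most $\lceil n_0/K\rceil$. Every block has at most $Cn/K$ observations, so its contribution to $S$ has squared sub-Gaussian norm at most $C/K$. The additional blocks have no influence on $\widehat E$. Lemma 1 thus applies with $M=2K$, $L=L_E$ and $I=I_E$.

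Conditional on $\widehat E=E$, Proposition 1 fails with probability at most $Ce^{L_E-v}\le C/n\le C\eta$. Otherwise the studentized statistic equals $(S+R_1)/(1+R_2)$, where $|R_1|\le Cr_n(v)$ and $|R_2|\le C\eta\le1/2$. The event that it is at most $z$ then lies between the two events

$$\big\{S\le z\pm C(\eta|z|+r_n(v))\big\}.$$

The corresponding normal probabilities differ from $\Phi(z)$ by at most $Cr_n(v)$, uniformly in $z$. ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Let $A=\{\widehat E=E\}$. Call a machine *pivotal* if it selects a variable that no other machine selects. The number $N$ of pivotal machines is at most $|\widehat E|$.

On $A$, resampling machine $k$ can change the union only if $k$ is pivotal or its new set is not contained in $E$. By independence,

$$\sum_k\mathbb P(\widehat E^{(k)}\not\subseteq E)\le-\sum_k\log\mathbb P(\widehat E^{(k)}\subseteq E)=-\log\mathbb P(\widehat E\subseteq E)\le L_E .$$

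Therefore

$$I_E\le L_E+\mathbb E(N\mid A).\tag{A.7}$$

Together with Theorem 1, this proves (i).

For (ii), put $w=4\log(ed)$. We first show that

$$\mathbb E\Big\{\mathbb I_A\binom Nr\Big\}\le2w^r\qquad(1\le r\le K/2).\tag{A.8}$$

Let $\mu$ be $K$ times the law of $\widehat E^{(1)}$. For $R\subseteq E$, let $\mathcal A_R$ be the family of subsets of $[p]$ that meet $R$. Let $U$ be the set of elements of $E$ selected by none of the machines $r+1,\dots,K$. Then

$$\mathbb P(R\subseteq U)=\{1-\mu(\mathcal A_R)/K\}^{K-r}\le e^{-\mu(\mathcal A_R)/2}.$$

Choose $R^*\subseteq U$ to maximize $\mu(\mathcal A_R)-w|R|$, with a fixed rule for ties, and put $\mathcal H=\mathcal A_{R^*}$. Comparing $R^*$ with $\emptyset$ and with $R^*\cup\{j\}$ gives

$$\mu(\mathcal H)\ge w|R^*|,\qquad\mu(\mathcal A_{\{j\}}\setminus\mathcal H)\le w\quad(j\in U).\tag{A.9}$$

Summing over the possible values of $R^*$, we obtain

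$$\mathbb Ee^{\mu(\mathcal H)/4}\le\sum_{R:\ \mu(\mathcal A_R)\ge w|R|}e^{-\mu(\mathcal A_R)/4}\le\sum_{R\subseteq E}(ed)^{-|R|}\le2 .\tag{A.10}$$

Now fix $U$. Let $\mathcal T_s$ consist of the $r$-tuples of sets that cover $U$, have no proper subtuple covering $U$, and have exactly $s$ entries in $\mathcal H$. Call such a tuple *ordered* if its first $s$ entries lie in $\mathcal H$ and each later entry contains the smallest element of $U$ not covered by its predecessors. Integrating one entry at a time and using (A.9), the ordered tuples have $\mu^{\otimes r}$-measure at most $\mu(\mathcal H)^sw^{r-s}$.

At least $s!$ permutations turn a given tuple in $\mathcal T_s$ into an ordered one. Indeed, its entries in $\mathcal H$ can be placed first in any order. Until all entries have been placed, some element of $U$ is uncovered, and a remaining entry contains the smallest such element. By the symmetry of $\mu^{\otimes r}$,

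$$\mu^{\otimes r}(\mathcal T_s)\le\frac{r!}{s!}\mu(\mathcal H)^sw^{r-s}.$$

If $A$ occurs and machines $1,\dots,r$ are pivotal, their sets form a tuple in some $\mathcal T_s$. These sets are independent of $U$. Using exchangeability and $\binom Kr\le K^r/r!$, we conclude that

$$\mathbb E\Big\{\mathbb I_A\binom Nr\Big\}\le\mathbb E\sum_{s=0}^r\frac{\mu(\mathcal H)^s}{s!}w^{r-s}\le w^r\,\mathbb Ee^{\mu(\mathcal H)/w}.$$

Since $w\ge4$, (A.10) proves (A.8).

Take $r=\lceil1+L_E\rceil$. If $r>K/2$, then $N\le2r$. Otherwise, (A.8), Jensen's inequality and the bound $\binom Nr\ge(N/r)^r$ for $N\ge r$ give

$$\mathbb E(N\mid A)\le r+r(2e^{L_E}w^r)^{1/r}\le r(1+ew).$$

Now (A.7) and Theorem 1 prove (ii).

For Corollary 1, note that $\widehat E^{[k]}\ne\widehat E$ forces machine $k$ to be pivotal before or after resampling. Hence $\mathbb EI_{\widehat E}\le2\mathbb EN\le2s$. There are at most $p^s$ possible models, so the entropy $\mathbb EL_{\widehat E}$ is at most $s\log p$. The models with $L_E>s\log p+\log n$ have total probability at most $1/n$. Apply Theorem 1 to the others with $v=2s\log(np)$. By Cauchy–Schwarz, the average of its first term is at most

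$$C\sqrt{(1+2s)\{1+s\log p+2s\log(2K)\}/K}\le Cs\sqrt{\log(2pK)/K}.\qquad∎$$

### A.4 Proof of Theorem 3

(i) Let $\zeta_k=m^{-1/2}\sum_iX_{i1}\operatorname{sign}(Y_i)$, summed over machine $k$. This is a normalized sum of independent uniform signs. Put $q=1-e^{-L/K}$. Let $B_k$ be the event that $\zeta_k$ lies in its upper tail of probability exactly $q$, with ties resolved by the seed. The machine selects $\{1,2\}$ on $B_k$ and $\{1\}$ otherwise. Then $L_E=L$.

We have $2\log(1/q)\sim\log K$. The bound $\mathbb Ee^{t\zeta_k}\le e^{t^2/2}$ and (A.4) give $\mathbb E(\zeta_k\mid B_k)\le\sqrt{2\log(1/q)}$. Stirling's formula gives $\log\mathbb P(\zeta_k>x)\sim-x^2/2$ when $x\to\infty$ and $x=o(\sqrt m)$. Since $\log K=o(m)$, the cutoff defining $B_k$ is at least $(1-o(1))\sqrt{\log K}$. Hence $\mathbb E(\zeta_k\mid B_k)\sim\sqrt{\log K}$, and

$$\sqrt K\,\mathbb E(\zeta_k\mid B_k^c)=-\frac{\sqrt K\,q}{1-q}\,\mathbb E(\zeta_k\mid B_k)\longrightarrow-b .$$

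Given $\widehat E=E$, the $\zeta_k$ are independent, each conditioned on $B_k^c$. Since $\mathbb E\zeta_k^4\le3$ and $q\to0$, their conditional variances tend to one and their fourth moments are bounded. Lyapunov's theorem gives $K^{-1/2}\sum_k\zeta_k\Rightarrow\mathcal N(-b,1)$.

In this model the standardized linear term in Proposition 1 is $n^{-1/2}\sum_{i=1}^nX_{i1}\operatorname{sign}(Y_i)$. Adding the independent contribution of machine 0 gives the stated limit for this term. The remainder and the studentization error vanish conditionally, as in Appendix A.2.

(ii) Let $p_\theta$ be the density of one machine's data. Define $\theta_0>0$ by $2\Phi(-\theta_0\sqrt m)=e^{-L/K}$. Since $1-2\Phi(-x)\le x$ for $x\ge0$, and $1-e^{-y}\ge y/2$ on $[0,1]$, we have $2\theta_0\ge L/\sqrt{Kn}$.

Put $g=\min(p_{\theta_0},p_{-\theta_0})$. Given the covariates, the two Gaussian mean vectors are $2\theta_0\sqrt m$ apart, so $\int g=e^{-L/K}$. With each $\theta\in\{\theta_0,-\theta_0\}$ associate the rule that selects $\{1\}$ with probability $g/p_\theta$, and $\{1,2\}$ otherwise.

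In both cases $L_E=L$. Given $\widehat E=E$, the local samples are independent with density $g/\int g$, and all local sets equal $\{1\}$. The interval therefore has the same conditional law in both cases. It must contain both $\theta_0$ and $-\theta_0$ with probability at least $1-2\alpha$. ∎

### A.5 Proof of Theorem 4

Call a random quantity *small* if, for some $c>0$, its norm is $O(n^{-c})$ outside an event of probability $O(n^{-c})$, uniformly in $K$, $\beta^*$ and $\lambda$. Since $K\le\log n$, sums over machines preserve this property.

*Gaussian coupling.* Apply (A.1)–(A.3) on each machine, with $E=[p]$ and $v=p\log n$. The penalty changes the pilot's subgradient by $O(\sqrt{\log n/n_k})$. The convexity argument of Appendix A.1 thus shows that $\delta_k=\widetilde\beta_k-\beta^*$ has norm $O(\sqrt{\log n/n_k})$, with probability $1-O(1/n)$. By (A.2), $\widehat\Sigma_k-\Sigma$ is small.

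Write $G(u)=-\int_{-1}^1G'(s)\mathbb I\{-1\le u\le s\}\,ds$. For the local bandwidth $h$ and $\kappa=v/n_k$, (A.1) gives

$$|\widehat f_k-f(0)|\le C\big(h+\|\delta_k\|+\sqrt{\kappa/h}+\kappa/h\big),$$

which is small. Let $g_k$ be the local score function from (A.3). Since $u_k-\widehat\Sigma_k\beta^*=\widehat\Sigma_k\delta_k+g_k(\delta_k)/\widehat f_k$, that bound shows that

$$\sqrt{n_k}\,\{u_k-\widehat\Sigma_k\beta^*-g_k(0)/f(0)\}$$

is small.

Yurinskii's coupling [15, Chapter 10, Theorem 10] applies to a sum of independent centered vectors in $\mathbb R^p$ whose third absolute moments total $\varrho$. It gives a centered normal vector with the same covariance, within distance $3\epsilon$ of the sum except with probability $CB(1+|\log B|/p)$, where $B=\varrho p\epsilon^{-3}$.

Apply it to $\sqrt{n_k}g_k(0)$, conditional on the covariates. On the event in Appendix A.1 we have $\varrho\le C(\log n)^{3/2}n_k^{-1/2}$, and we take $\epsilon=n_k^{-1/8}$. This produces conditionally independent vectors

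$$u_k^\circ\sim\mathcal N\Big(\widehat\Sigma_k\beta^*,\ \frac{\tau(1-\tau)}{n_kf(0)^2}\widehat\Sigma_k\Big)$$

such that $\sqrt{n_k}(u_k-u_k^\circ)$ is small.

*The ideal pivot.* Replace $(u_k,\widehat f_k)$ by $(u_k^\circ,f(0))$ throughout Section 5, and mark the resulting objects by $\circ$. Let $A^\circ$ be the ideal selection event. Let $\pi$ and $\pi^\circ$ be the probabilities of the conditioning event in (5), and of its ideal version, at $\vartheta=\beta_j^*$.

Let $\mathcal G$ be generated by the covariates and the vectors $u_k^\circ(0)$. Given the covariates, $u_k^\circ(0)$ and $\theta_k^\circ$ are uncorrelated and jointly normal. Also $a_k^\top\widehat\Sigma_k\beta^*=\beta_j^*$, because the support of $\beta^*$ lies in $E$. Given $\mathcal G$, the $\theta_k^\circ$ are therefore independent $\mathcal N(\beta_j^*,(s_k^\circ)^2)$, and $\pi^\circ=\mathbb P(A^\circ\mid\mathcal G)$. It follows that, for $x\in[0,1]$,

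$$\mathbb P\{F^\circ(\beta_j^*)\le x,\ A^\circ\}=x\,\mathbb P(A^\circ),\qquad\mathbb P(A^\circ,\ \pi^\circ\le x)\le x.\tag{A.11}$$

Here we include in $A^\circ$ the covariate event that every $\widehat\Sigma_k$ is invertible, which has probability $1-O(n^{-c})$.

*Comparison.* Given the covariates, each of the $3^p$ Lasso sign patterns is described by at most $2p$ affine KKT inequalities in $u$. The vector $u_k^\circ$ lies within $\epsilon/\sqrt{n_k}$ of one of the corresponding hyperplanes with probability $O(\epsilon+n^{-c})$. The same holds for $u_k^\circ(t_k^\circ)$, which has the same conditional law when $\vartheta=\beta_j^*$.

Generate $t_k$ and $t_k^\circ$ from a common standard normal variable. Then $\sqrt{n_k}\{u_k(t_k)-u_k^\circ(t_k^\circ)\}$ is small. Outside an event of probability $O(n^{-c})$, all observed and resampled supports consequently agree with their ideal versions.

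The sum in (5) differs from its ideal version by $\sqrt n$ times a small quantity. Given the covariates, the ideal sum is centered normal with variance of order $n$. The two sums thus have the same sign except with probability $O(n^{-c})$.

By Markov's inequality, the numerator and denominator of (5) each differ from their ideal versions by at most $n^{-c'}$, except with probability $O(n^{-c'})$, for some $c'>0$. By (A.11), we may also assume $\pi^\circ>n^{-c'/2}$ on $A^\circ$. Hence $|F(\beta_j^*)-F^\circ(\beta_j^*)|\,\mathbb I_{A^\circ}$ is small. The events $A^\circ$ and $\{\widehat E=E\}$ differ with probability $O(n^{-c})$. The first identity in (A.11), divided by $\mathbb P(\widehat E=E)$, now proves (i).

*Length.* Put $\widehat s^{-2}=\sum_k\widehat s_k^{-2}$ and $\bar\theta=\widehat s^2\sum_k\widehat\theta_k/\widehat s_k^2$. Let $\pi(\vartheta)$ be the denominator of (5). Conditional on $\widehat E=E$, the preceding steps and $L_E=O(1)$ give

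$$1/\pi(\beta_j^*)=O_p(1),\qquad(\bar\theta-\beta_j^*)/\widehat s=O_p(1),\qquad n\widehat s^2\to_p(D_E)_{jj}.$$

Cauchy–Schwarz, applied to the normal likelihood ratio, yields

$$\pi(\vartheta)\ge\pi(\beta_j^*)^2\exp\{-(\vartheta-\beta_j^*)^2/\widehat s^2\}.$$

Hold the data fixed. Apply Lemma 1 and (A.7) to the variables $Z_k=\widehat s(t_k-\vartheta)/\widehat s_k^2$ and the sets $S_k(u_k(t_k))$, splitting $Z_0$, if present, into $K$ independent normal pieces of equal variance. With probability tending to one, every piece has variance at most $C/K$. Thus

$$\Big|F(\vartheta)-\Phi\Big(\frac{\bar\theta-\vartheta}{\widehat s}\Big)\Big|\le C\{d-\log\pi(\vartheta)\}\sqrt{\frac{\log(2K)}K}.$$

Consequently $F(\bar\theta-z\widehat s)\to_p\Phi(z)$ for each fixed $z$. The function $F$ is nonincreasing, because the conditional laws of $\sum_kt_k/\widehat s_k^2$ form an exponential family with natural parameter $\vartheta$. The endpoints of (6) are therefore $\bar\theta\pm\{z_{1-\alpha/2}+o_p(1)\}\widehat s$, which proves (ii). ∎
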